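# Sharp conditions on the damping sequence in a nonmonotone damped Gauss-Newton method for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong proved global convergence of a nonmonotone damped Gauss-Newton method for the nonlinear complementarity problem (NCP) when the damping parameters $\mu_k$ and the search directions are bounded. We determine the bounded sequences $\{\mu_k\}$ for which the assumption on the directions can be removed. On $P_0$ problems with a locally Lipschitz Jacobian, all bounded runs accumulate only at solutions if and only if $\sum\mu_k=\infty$. On monotone problems of the same smoothness, the exact condition is $\sum\sqrt{\mu_k}=\infty$. For every sequence that violates the latter condition, we construct a strictly monotone NCP in two variables, with bounded level sets, on which a run converges to a nonstationary point. We also give the exact conditions for Hölder continuous and merely continuous Jacobians. For row sufficient linear problems, every bounded positive sequence works.

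**Keywords:** nonlinear complementarity problem, Gauss-Newton method, nonmonotone line search, damping sequence, counterexample.

## 1. Introduction

Given a continuously differentiable map $F:\mathcal R^n\to\mathcal R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1}$$

The Fischer-Burmeister function [7] turns (1) into a nonsmooth equation $H(x)=0$. Damped Gauss-Newton methods for this equation add $\mu_kI$ to the Gauss-Newton matrix and search along the resulting direction $d_k$. Jiang [8] analyzed such a method with a monotone line search. Dong [5] used an averaged nonmonotone line search of the kind introduced in [14], and proved that accumulation points are stationary for $\frac12\|H\|^2$ if $\{\mu_k\}$ and $\{d_k\}$ are bounded. The other two cases of [5, Theorem 3.1] keep $\mu_k$ away from zero as long as the residual stays away from zero. Thus the algorithm accepts any positive sequence $\{\mu_k\}$, but for a prescribed sequence tending to zero its convergence rests on an assumption about the directions that it produces.

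Without damping, line search methods can converge to nonstationary points. Powell [11] gave an example for Newton's method, and Byrd, Marazzi and Nocedal [3] studied the mechanism. Mascarenhas [9] constructed a seven-dimensional least squares problem with bounded level sets on which the undamped Gauss-Newton method with exact line searches fails. In the other direction, Zoutendijk's argument (see [10]) shows that a divergent series of damping parameters is enough for a stationary accumulation point of a bounded run, if the Jacobian is Lipschitz. These results do not tell how much damping is necessary, or how the answer depends on the structure of the NCP.

In this paper, we answer both questions. Call a bounded positive sequence $\{\mu_k\}$ *admissible* for a class of functions if, for every $F$ in the class, every accumulation point of every bounded infinite run of the method solves (1). For $0<\nu\le1$, let $C^{1,\nu}$ denote the functions whose Jacobian is $\nu$-Hölder continuous on bounded sets. We prove that the conditions in Table 1 are necessary and sufficient, for every permitted choice of the line search parameters.

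**Table 1** Exact conditions for admissibility

| Smoothness of $F$ | $P_0$-functions | monotone functions |
|---|---|---|
| $C^1$ | $\mu_k\not\to0$ | $\mu_k\not\to0$ |
| $C^{1,\nu}$ | $\sum\mu_k^{(1+\nu)/(2\nu)}=\infty$ | $\sum\mu_k^{(1+\nu)/(4\nu)}=\infty$ |
| $C^{1,1}$ | $\sum\mu_k=\infty$ | $\sum\sqrt{\mu_k}=\infty$ |

We also prove that the directions are automatically bounded on bounded sets when $F$ is affine with a row sufficient matrix. Hence no monotone counterexample can be affine.

Sufficiency in the $P_0$ column is the classical argument. The monotone column requires a new estimate, by which the directions grow at most like $\mu^{-1/4}$ rather than $\mu^{-1/2}$. The main work is the necessity of the conditions, which we prove without assuming that $\{\mu_k\}$ is decreasing or regular in any other way. To our knowledge, these examples and the two improved estimates of the directions have not appeared before.

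## 2. The nonmonotone damped Gauss-Newton method

### 2.1 The reformulation of the NCP

Put

$$\phi(a,b):=\sqrt{a^2+b^2}-a-b,\qquad H_i(x):=\phi(x_i,F_i(x)),\qquad \psi(x):=\tfrac12\|H(x)\|^2 .$$

The solutions of (1) are the zeros of $\psi$. The function $\phi$ is convex and satisfies

$$|\phi(a,b)|\ge\tfrac12|\min\{a,b\}|. \tag{2}$$

The gradient of $\phi^2$ is Lipschitz continuous, because it is positively homogeneous and smooth off the origin. Therefore $\psi\in C^{1,\nu}$ whenever $F\in C^{1,\nu}$.

We say that $F$ is a *$P_0$-function* if for all $x\ne y$ some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. It is *monotone* if $(x-y)^T(F(x)-F(y))\ge0$ for all $x\neq y$, and *strictly monotone* if this inequality is strict. A matrix $M$ is *row sufficient* if $z_i(M^Tz)_i\le0$ for all $i$ implies $z_i(M^Tz)_i=0$ for all $i$. Positive semidefinite matrices are row sufficient, and row sufficient matrices have nonnegative principal minors [4]. Monotone functions and affine functions with a row sufficient matrix are $P_0$-functions.

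**Lemma 2.1** (see [6, 8])**.** (a) *Every $V\in\partial H(x)$ has the form $V=-(A+BF'(x))$ with $A=\mathrm{diag}(\alpha_i)$, $B=\mathrm{diag}(\beta_i)$ and $\alpha_i,\beta_i\in[0,2]$. If $\varrho_i:=(x_i^2+F_i(x)^2)^{1/2}>0$, then $\alpha_i=1-x_i/\varrho_i$ and $\beta_i=1-F_i(x)/\varrho_i$.*

(b) *The function $\psi$ is $C^1$, and $\nabla\psi(x)=V^TH(x)$ for all $V\in\partial H(x)$.*

(c) *If $F$ is a $P_0$-function, then every stationary point of $\psi$ solves* (1).

A direct calculation from (a) gives

$$H(x)=-Ax-BF(x),\qquad H_i(x)^2=2\varrho_i^2\alpha_i\beta_i. \tag{3}$$

### 2.2 The algorithm

We study the following method from [5]. Throughout, $\{\mu_k\}$ is positive and bounded.

**Algorithm NDGNM**

**Step 1.** Fix $\gamma\in(0,1/2)$, $\eta,\tau\in(0,1)$, weights $\tau_k\in(\tau,1]$ and a point $x^0$. Put $R_0:=\psi(x^0)$ and $k:=0$.

**Step 2.** Stop if $\nabla\psi(x^k)=0$. Otherwise take $V_k\in\partial H(x^k)$, solve

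$$(V_k^TV_k+\mu_kI)d_k=-V_k^TH(x^k), \tag{4}$$

and put $D_k:=-\nabla\psi(x^k)^Td_k>0$.

**Step 3.** Let $\lambda_k$ be the largest $\lambda\in\{1,\eta,\eta^2,\dots\}$ with

$$\psi(x^k+\lambda d_k)\le R_k-\gamma\lambda D_k. \tag{5}$$

**Step 4.** Put $x^{k+1}:=x^k+\lambda_kd_k$ and $R_{k+1}:=(1-\tau_k)R_k+\tau_k\psi(x^{k+1})$. Increase $k$ by one and return to Step 2.

Note that $d_k$ minimizes $\|H(x^k)+V_kd\|^2+\mu_k\|d\|^2$. The choice $\tau_k\equiv1$ gives the usual Armijo rule.

**Lemma 2.2.** *The algorithm is well defined and $\psi(x^k)\le R_k$. On an infinite run, $\sum\lambda_kD_k<\infty$ and $\{\psi(x^k)\}$ converges.*

**Proof.** The first assertion is [5, Theorem 2.1]. The others follow from $R_k\ge0$ and

$$R_k-R_{k+1}=\tau_k(R_k-\psi(x^{k+1}))\ge\tau\gamma\lambda_kD_k,$$

since $\{R_k\}$ then converges and $\tau_k>\tau$. □

## 3. Convergence analysis

We first estimate the direction. In the next two lemmas, $\mu>0$, $V=-(A+BF'(x))\in\partial H(x)$, $H=H(x)$ and $d=-(V^TV+\mu I)^{-1}V^TH$.

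**Lemma 3.1.** *We have $\|d\|^2\le\|H\|^2/(4\mu)$. If $F$ is monotone, then also*

$$\|d\|^2\le\frac{2(\|x\|^2+\|F(x)\|^2)}{\sqrt\mu}.$$

**Proof.** The first bound follows from the singular value decomposition of $V$ and the inequality $\sigma/(\sigma^2+\mu)\le1/(2\sqrt\mu)$.

For the second, put $r:=H+Vd$. Then $\mu d=-V^Tr=Ar+F'(x)^TBr$, and so

$$E:=H^Tr=\|r\|^2+\mu\|d\|^2.$$

Since $F'(x)$ is positive semidefinite and $\|B\|\le2$,

$$\sum_i\alpha_i\beta_ir_i^2\le\mu(Br)^Td\le2\mu\|r\|\|d\|\le\sqrt\mu\,E.$$

By (3) and the Cauchy-Schwarz inequality, $E^2\le2(\sum_i\varrho_i^2)\sqrt\mu\,E$. Hence $\mu\|d\|^2\le E\le2\sqrt\mu\sum_i\varrho_i^2$. □

The next proof uses an expansion of Cramer's rule similar to the one known for weighted least squares [2].

**Lemma 3.2.** *Let $F(x)=Mx+q$ with $M$ row sufficient. Then every point $\bar x$ has a neighbourhood on which $\|d\|$ is bounded, uniformly in $\mu$ and $V$.*

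**Proof.** We claim that there is a constant $C_M$ with the following property. If $A,B$ are nonnegative diagonal matrices and $\alpha_j\beta_j>0$, then some $w^j$ satisfies

$$(A+BM)w^j=e_j,\qquad\|w^j\|\le C_M/\min\{\alpha_j,\beta_j\}. \tag{6}$$

By passing to a limit, it suffices to treat positive diagonals. For an index set $I$, let $X_I$ be the matrix whose $i$-th row is that of $M$ for $i\in I$ and is $e_i^T$ otherwise. Then $\det X_I\ge0$ and $\det X_\emptyset=1$. For $I\not\ni j$ put $\pi_I:=\prod_{i\in I}\beta_i\prod_{i\notin I\cup\{j\}}\alpha_i$. Multilinearity in the rows gives

$$\det(A+BM)=\sum_{I\not\ni j}\pi_I\big(\alpha_j\det X_I+\beta_j\det X_{I\cup\{j\}}\big)>0,$$

$$\mathrm{adj}(A+BM)e_j=\sum_{I\not\ni j}\pi_I\,\mathrm{adj}(X_I)e_j.$$

So (6) follows by termwise comparison, provided that $\mathrm{adj}(X_I)e_j=0$ whenever $\det X_I=\det X_{I\cup\{j\}}=0$.

In that case, add the $j$-th row of $M$ to the $j$-th row of $X_I$. The result is a singular matrix $A'+B'M$ with diagonal $A',B'$, where $\alpha'_j=\beta'_j=1$ and $\alpha_i'\beta_i'=0$ for $i\ne j$. Let $y\ne0$ be a left null vector and $z:=B'y$. Then $z_i(M^Tz)_i=-\alpha_i'\beta_i'y_i^2\le0$ for all $i$, and row sufficiency gives $y_j=0$. Thus the rows of $X_I$ other than the $j$-th are dependent, and $\mathrm{adj}(X_I)e_j=0$. This proves the claim.

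By (3), $H=V(x-\bar x)-\xi$ with $\xi:=A\bar x+BF(\bar x)$. For $x$ near $\bar x$ we have $|\xi_i|\le C\min\{\alpha_i,\beta_i\}$ with a fixed $C$, for the following reasons.

- If $H_i(\bar x)\ne0$, then $\alpha_i$ and $\beta_i$ stay away from zero by (3).
- If $\bar x_i=F_i(\bar x)=0$, then $\xi_i=0$.
- If $\bar x_i>0=F_i(\bar x)$, then $\xi_i=\alpha_i\bar x_i$ and $\alpha_i\le\beta_i$ near $\bar x$. The remaining case is symmetric.

Hence $\hat d:=\bar x-x-\sum_{\xi_j\ne0}\xi_jw^j$ is uniformly bounded and satisfies $H+V\hat d=0$. The minimizing property of $d$ gives $\|d\|\le\|\hat d\|$. □

From now on we write $p:=(1+\nu)/(2\nu)$.

**Theorem 3.1** (Global convergence)**.** *Let $\{x^k\}$ be an infinite run of Algorithm NDGNM. Every accumulation point solves the NCP in each of the following cases:*

(i) *$F$ is a $P_0$-function, $\{x^k\}$ is bounded and $\mu_k\not\to0$;*

(ii) *$F\in C^{1,\nu}$ is a $P_0$-function, $\{x^k\}$ is bounded and $\sum\mu_k^p=\infty$;*

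(iii) *$F\in C^{1,\nu}$ is monotone, $\{x^k\}$ is bounded and $\sum\mu_k^{p/2}=\infty$;*

(iv) *$F$ is affine with a row sufficient matrix.*

**Proof.** Suppose that some accumulation point is not a solution. By Lemma 2.2, $\lim\psi(x^k)>0$. By Lemma 2.1 (c), no accumulation point is stationary.

Consider a bounded subsequence, which in cases (i)–(iii) is the whole sequence. Along it, $D_k\ge\|\nabla\psi(x^k)\|^2/(\|V_k\|^2+\mu_k)$ stays away from zero, so the $\lambda_k$ are summable. In particular, the step $\lambda_k/\eta$ is eventually rejected. Since $\psi(x^k)\le R_k$, the mean value theorem gives

$$(1-\gamma)D_k\le\|d_k\|\,\omega(\lambda_k\|d_k\|/\eta). \tag{7}$$

Here $\omega$ is the modulus of continuity of $\nabla\psi$ on a ball containing the points $x^k$ and $x^k+\lambda_kd_k/\eta$ of the subsequence. Such a ball exists because $\{x^k\}$ is bounded in (i)–(iii), and by Lemma 3.2 in (iv).

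In cases (i) and (iv), Lemmas 3.1 and 3.2 provide a further subsequence on which $d_k$ is bounded. The right side of (7) tends to zero along it, a contradiction.

In cases (ii) and (iii) we have $\omega(t)=O(t^\nu)$, so (7) gives $\lambda_k\ge c\|d_k\|^{-2p}$ for some $c>0$. By Lemma 3.1, $\lambda_k$ is at least a positive multiple of $\mu_k^p$ in (ii) and of $\mu_k^{p/2}$ in (iii). This contradicts $\sum\lambda_k<\infty$. □

## 4. Counterexamples

We now show that the conditions on $\{\mu_k\}$ in Theorem 3.1 cannot be weakened. As in [9], the function is fitted to a planned sequence of iterates. Here it must also be monotone or $P_0$, and backtracking must select exactly the planned steps. The following lemma deals with the second requirement.

**Lemma 4.1.** *Let $H$ be $C^1$ near each of the points $x^k$. Suppose that $x^{k+1}=x^k+\lambda_kd_k$, where $d_k$ solves* (4) *and $\lambda_k\in\{1,\eta,\eta^2,\dots\}$. Suppose also that $C_0>0$ and $L_k>0$ satisfy $(1-\tau)L_k\le(1-\tau/2)L_{k+1}$ and*

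$$0<\tfrac12\lambda_kD_k\le\psi(x^k)-\psi(x^{k+1})\le C_0L_k, \tag{8}$$

$$\psi(x^k+t\lambda_kd_k)\ge\psi(x^k)+2C_0L_k/\tau\quad\text{for all }t\ge1/\eta. \tag{9}$$

*Then Algorithm NDGNM started at $x^0$ generates $\{x^k\}$.*

**Proof.** Assume that the algorithm has reached $x^k$ with $0\le R_k-\psi(x^k)\le2C_0L_k/\tau$. This holds for $k=0$. By (9), all trial steps larger than $\lambda_k$ violate (5). By (8), the step $\lambda_k$ satisfies (5). Finally,

$$0\le R_{k+1}-\psi(x^{k+1})=(1-\tau_k)(R_k-\psi(x^{k+1}))\le(1-\tau)\Big(\frac2\tau+1\Big)C_0L_k\le\frac{2C_0}{\tau}L_{k+1}.\qquad\square$$

We use two more facts. First, with $\kappa:=2+\sqrt2$,

$$\phi(-1,-1)=\kappa,\qquad\nabla\phi(-1,-1)=-\tfrac\kappa2(1,1)^T. \tag{10}$$

Second, we have the following *Hölder criterion*. Suppose that a map vanishes on a closed set $E$, has norm $O(\mathrm{dist}(\cdot,E)^\nu)$, and is locally Lipschitz off $E$ with constant $O(\mathrm{dist}(\cdot,E)^{\nu-1})$. Then it is $\nu$-Hölder continuous. To see this for two given points, use the Lipschitz bound if their distance is at most half the larger of their distances to $E$, and use the bound on the norm otherwise.

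### 4.1 A strictly monotone problem in two variables

**Theorem 4.1.** *Fix the line search parameters and let $\mu_k\to0$. There are a strictly monotone $C^1$ function $F:\mathcal R^2\to\mathcal R^2$ and a point $x^0$ such that:*

(i) *the NCP has a unique solution and all level sets of $\psi$ are bounded;*

(ii) *Algorithm NDGNM started at $x^0$ converges to a point $\bar x$ with $\nabla\psi(\bar x)\ne0$.*

*If $\sum\mu_k^{p/2}<\infty$, then $F$ can be chosen in $C^{1,\nu}$.*

We use coordinates $x=(1+u,v-1)$. The iterates will jump across the line $u=0$ while $v$ increases by summable amounts. To drive these jumps, $\partial_vF_1$ must have the sign of $u$ at the iterates. Monotonicity and smoothness limit how long this can hold along one vertical line. We therefore let $\partial_vF_1$ oscillate in $v$, with three different phases on neighbouring lines $|u|=a_i$, and always jump to a line whose phase is favourable.

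**Proof.** Put $\varepsilon_0:=\max_k\mu_k^{1/4}$. We choose, in this order, $\Lambda\ge2$, a large $K$, a small $\delta>0$ and a small $a_0>0$. The letters $c,C,c_1,c_2,C_0$ denote positive constants that depend only on $\varepsilon_0,\eta,\tau$. With $\rho:=1-\delta$, we require

$$\rho^{10}\ge\max\Big\{\frac12,\ \eta,\ \frac{1-\tau}{1-\tau/2}\Big\},\qquad6\delta\le1-\eta,\qquad4\Lambda\delta\le1. \tag{11}$$

**Part 1. The scales.** We need positive numbers $\varepsilon_i\to0$ and integers $j_k\ge0$ such that

$$\rho\varepsilon_i\le\varepsilon_{i+1}\le\varepsilon_i,\qquad|j_{k+1}-j_k|\le1,\qquad\varepsilon_{3j_k}\ge\mu_k^{1/4},\qquad\sum_k\rho^{3j_k}\varepsilon_{3j_k}<\infty. \tag{12}$$

For the $C^1$ statement, take $j_k:=k$ and $\varepsilon_i:=\max_l\mu_l^{1/4}\rho^{\max\{i-3l,0\}}$.

For the $C^{1,\nu}$ statement, take $\varepsilon_i:=\varepsilon_0\rho^{\nu i}$. Let $j_l'$ be the largest $j\ge0$ with $\varepsilon_{3j}\ge\mu_l^{1/4}$, and put $j_k:=\min_l(j_l'+|l-k|)$. Only the last condition in (12) needs checking. With $r:=\rho^{3(1+\nu)}$ we have $r^{j_l'}=O(\mu_l^{p/2})$, and hence

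$$\sum_kr^{j_k}\le\sum_lr^{j_l'}\sum_kr^{|l-k|}<\infty.$$

In both cases, set $\varepsilon_i:=\varepsilon_0$ for $i<0$. For all integers $i$, put

$$a_i:=a_0\rho^i,\qquad\ell_i:=a_i\varepsilon_i,\qquad P_i:=\sum_{l\ge i}\ell_l\le\ell_i/\delta.$$

**Part 2. A first function.** Define

$$f_i(v):=\varepsilon_iT_i\sin\Big(\frac v{T_i}+\frac{2\pi i}3\Big),\qquad T_i:=Ka_{3\lfloor i/3\rfloor}.$$

Then $|f_i|\le2K\ell_i$, $|f_i'|\le\varepsilon_i$ and $|f_i''|\le\varepsilon_i/(Ka_i)$. Moreover,

$$\text{for all } v \text{ and } j,\text{ some } i\in\{3j,3j+1,3j+2\}\text{ has } f_i'(v)\ge\varepsilon_i/2. \tag{13}$$

Let $S(t):=3t^2-2t^3$. For $u\in[a_{i+1},a_i]$, put $S_i(u):=S((u-a_{i+1})/(\delta a_i))$ and

$$P(u):=P_{i+1}+\ell_iS_i(u),\qquad f(u,v):=(1-S_i(u))f_{i+1}(v)+S_i(u)f_i(v).$$

On this strip,

$$0\le P'\le\frac{3\varepsilon_i}{2\delta},\qquad|\partial_uf|\le4KP',\qquad|\partial_vf|\le\varepsilon_i. \tag{14}$$

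Let $\hat\varepsilon$ be the piecewise linear function with $\hat\varepsilon(a_i)=\varepsilon_i$, and let $Q(u):=\Lambda\int_0^u\hat\varepsilon(t)^2dt$. For $u>0$ define

$$G(u,v):=Q(u)+(4K+K^2\varepsilon_0)P(u)+f(u,v),\qquad W(u):=K\delta P(u).$$

Extend $G$ to be odd in $u$ and $W$ to be even, both vanishing at $u=0$. Set

$$F^0(x):=\big(G(u,v),\ v-1-W(u)\big)^T.$$

The gradients of $G$ and $W$ are continuous across the lines $u=\pm a_i$, where

$$\partial_uG=\Lambda\varepsilon_i^2,\qquad\partial_vG=\pm f_i'(v),\qquad W'=0. \tag{15}$$

On the $i$-th strip, the first derivatives of $G$ and $W$ are $O(\varepsilon_i)$ and the second derivatives are $O(\varepsilon_i/a_i)$. Thus $F^0$ is $C^1$, with Jacobian $\mathrm{diag}(0,1)$ on $u=0$. For the second choice of scales, the Hölder criterion shows that $F^0\in C^{1,\nu}$.

**Part 3. The iterates.** The final function $F$ will have the same second component as $F^0$. At each iterate it will also have the same value and Jacobian as $F^0$, except that $\partial_uF_1$ is lowered to a number $\sigma_k$. We now define the iterates and the $\sigma_k$ inductively, so that

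$$u_k=(-1)^ka_{i_k},\quad i_k\in\{3j_k,3j_k+1,3j_k+2\},\quad0\le v_k\le\sqrt{a_0},\quad f_{i_k}'(v_k)\ge\varepsilon_{i_k}/3. \tag{16}$$

Start with $i_0:=3j_0$ and $v_0:=0$. Put $L_k:=\ell_{i_k}$. Since $|i_{k+1}-i_k|\le5$, we will have $\rho^{10}\le L_{k+1}/L_k\le\rho^{-10}$. By (11), this gives the condition on $\{L_k\}$ in Lemma 4.1.

Suppose that (16) holds for $k$, and abbreviate $a:=a_{i_k}$, $\varepsilon:=\varepsilon_{i_k}$ and $\ell:=a\varepsilon=L_k$. In Parts 3 and 4, the symbols $O$ and $o$ refer to $a_0\to0$ with $\Lambda,K,\delta$ fixed. They are uniform in $k$ and in $\sigma\in[2\varepsilon^2,\Lambda\varepsilon^2]$.

At $x^k$, both $G$ and $W$ are $O(\ell)$. Writing $H(x^k)=(h_1,h_2)^T$, we obtain

$$h_1=O(\ell),\quad\alpha_1=O(\ell^2),\quad\beta_1=1+o(1),\quad h_2=\kappa+o(1),\quad\alpha_2,\beta_2=\tfrac\kappa2+o(1).$$

If $\partial_uF_1(x^k)=\sigma$, then (15) and (16) give

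$$V_k=-\begin{pmatrix}s&b\\0&\chi\end{pmatrix},\qquad s=\alpha_1+\beta_1\sigma=\sigma(1+o(1)),\qquad\frac\varepsilon4\le(-1)^kb\le2\varepsilon,$$

where $\chi:=\alpha_2+\beta_2$. By (12), $\mu_k\le\rho^{-8}\varepsilon^4\le2\varepsilon^4\le s^2$. With $\vartheta:=\mu_k/(s^2+\mu_k)$, the solution $(d_u,d_v)$ of (4) is

$$d_v=\frac{\chi h_2+\vartheta bh_1}{\chi^2+\mu_k+\vartheta b^2},\qquad d_u=\frac{s(h_1-bd_v)}{s^2+\mu_k}.$$

Since $h_1=o(\varepsilon)$, for small $a_0$ we have

$$c\le d_v\le2,\qquad c_1\frac\varepsilon\sigma\le(-1)^{k+1}d_u\le c_2\frac\varepsilon\sigma, \tag{17}$$

where $c_1\le c_2$ depend only on $\varepsilon_0$. We fix $\Lambda:=2c_2/(\eta c_1)$. As $\sigma$ runs through $[2\varepsilon^2,\Lambda\varepsilon^2]$, the continuous function $|d_u|$ then takes every value in the interval $J:=[\eta c_1/(2\varepsilon),\,c_1/(2\varepsilon)]$.

Choose $i_{k+1}$ by (13) with $j=j_{k+1}$ and $v=v_k$. This fixes $u_{k+1}$, and $a\le|u_{k+1}-u_k|\le3a$. There is an integer power $\lambda_k$ of $\eta$ with $|u_{k+1}-u_k|/\lambda_k\in J$. Choose $\sigma_k\in[2\varepsilon^2,\Lambda\varepsilon^2]$ such that $\lambda_kd_u=u_{k+1}-u_k$, and put $v_{k+1}:=v_k+\lambda_kd_v$. Then

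$$c\ell\le\lambda_k\le C\ell,\qquad c\ell\le\Delta v:=v_{k+1}-v_k\le C\ell. \tag{18}$$

For small $a_0$ we have $\lambda_k<1$. By (12), also $v_{k+1}\le Ca_0\sum_l\rho^{3j_l}\varepsilon_{3j_l}\le\sqrt{a_0}$. Finally, the bound on $f_i''$ gives

$$|f_{i_{k+1}}'(v_{k+1})-f_{i_{k+1}}'(v_k)|\le C\varepsilon_{i_{k+1}}/K\le\varepsilon_{i_{k+1}}/6$$

for large $K$. So (16) holds for $k+1$.

**Part 4. The line search.** By (17),

$$D_k=h_1(sd_u+bd_v)+h_2\chi d_v=\kappa^2d_v(1+o(1)).$$

The increment $\Delta W:=W(u_{k+1})-W(u_k)$ satisfies $|\Delta W|\le10K\delta\ell$. We take $\delta$ so small that this is at most $\Delta v/2$, which is possible by (18). Since $H_1=O(\ell)$ at both iterates, (10) gives

$$\psi(x^k)-\psi(x^{k+1})=\kappa^2(\Delta v-\Delta W/2)+o(\ell).$$

As $\lambda_kD_k=\kappa^2\Delta v(1+o(1))$, this proves (8) with a constant $C_0$ independent of $K$ and $\delta$.

Now let $t\ge1/\eta$, and let $(u,v)$ be the coordinates of $y:=x^k+t\lambda_kd_k$. Then $|u|=t(a+a_{i_{k+1}})-a\le3ta$. Since $a_{i_{k+1}}\ge\eta a$, we also have $|u|-a\ge(1-\eta)ta$. For $i\le i_k$,

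$$P_i-P_{i_k}\ge\varepsilon\sum_{i\le l<i_k}a_l=\varepsilon(a_i-a)/\delta.$$

Apply this to the largest $a_i\le|u|$, which exceeds $\rho|u|$. By (11),

$$W(u)-W(u_k)\ge K\varepsilon(\rho|u|-a)\ge\tfrac12K(1-\eta)t\ell.$$

The convexity of $\phi$ and $\beta_2\ge1$ now give

$$H_2(y)\ge h_2-\chi t\Delta v+\beta_2(W(u)-W(u_k))\ge h_2+\big(\tfrac12K(1-\eta)-C\big)t\ell.$$

We have $h_2\ge1$, $\psi(y)\ge H_2(y)^2/2$ and $\psi(x^k)=h_2^2/2+o(\ell)$. Hence (9) holds once $K$ is large in terms of $\varepsilon_0,\eta,\tau$. This argument uses only the second component of $F$ at $y$. The parameters $\Lambda,K,\delta,a_0$ are now fixed.

**Part 5. The final function.** Let $\zeta$ be smooth, even, nonincreasing on $[0,\infty)$ and supported in $[-1,1]$, with $\zeta(0)=1$. For small $\theta>0$, put

$$g_k(u,v):=(\Lambda\varepsilon_{i_k}^2-\sigma_k)(u-u_k)\,\zeta\Big(\frac{u-u_k}{\theta^2L_k}\Big)\zeta\Big(\frac{v-v_k}{\theta L_k}\Big).$$

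Set $g:=\sum_kg_k$ and $F:=F^0-(g,0)^T$. By (18), one small $\theta$ ensures the following for all $k$. The supports of the $g_k$ are disjoint, the support of $g_k$ lies in $a_{i_k+1}<|u|<a_{i_k-1}$, and

$$\partial_ug_k\le(\Lambda-2)\varepsilon_{i_k}^2,\qquad|\partial_vg_k|\le\varepsilon_{i_k}/4. \tag{19}$$

The first inequality uses $(t\zeta(t))'\le1$.

The first and second derivatives of $g_k$ are $O(\varepsilon_{i_k}^2)$ and $O(\varepsilon_{i_k}^2/L_k)$, respectively. Since $i_k\to\infty$ by (12), the series for $g$ converges in $C^1$. For the second choice of scales, the Hölder constant of $\nabla g_k$ is

$$O(\varepsilon_{i_k}^2/L_k^\nu)=O\big(a_{i_k}^{\nu(1-\nu)}\big)=O(1).$$

The supports are disjoint, so $F\in C^{1,\nu}$ in that case.

At each $x^k$, the function $F$ has the value and Jacobian assumed in Part 3. No pair $(x^k_i,F_i(x^k))$ vanishes, so $H$ is $C^1$ near $x^k$. By Lemma 4.1, the algorithm generates $\{x^k\}$. This sequence converges to $\bar x=(1,\bar x_2)$ with $\bar x_2\le\sqrt{a_0}-1<0$. Here $\nabla\psi(\bar x)=(0,\kappa^2\bar x_2)^T\ne0$, which proves (ii).

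**Part 6. Monotonicity.** For $u\ne0$, put $U:=Q'(|u|)-\partial_ug$. On the support of $g_k$, (11), (14) and (19) give

$$U\ge(\Lambda\rho^2-\Lambda+2)\varepsilon_{i_k}^2\ge\tfrac32\varepsilon_{i_k}^2,\qquad|\partial_vF_1|\le(\rho^{-1}+\tfrac14)\varepsilon_{i_k}\le\tfrac32\varepsilon_{i_k}.$$

At points of the $i$-th strip outside these supports, $U\ge\varepsilon_i^2$ and $|\partial_vF_1|\le\varepsilon_i$. In both cases, $(\partial_vF_1)^2<2U$. By (14), we also have

$$\partial_uF_1\ge U+K^2\varepsilon_0P'(|u|),\qquad(W')^2\le2K^2\varepsilon_0P'(|u|).$$

Since $\partial_uF_2=-W'$ and $\partial_vF_2=1$, it follows that

$$(\partial_vF_1+\partial_uF_2)^2\le2(\partial_vF_1)^2+2(W')^2<4\,\partial_uF_1\,\partial_vF_2.$$

Thus $F'$ is positive definite for $u\ne0$, and it equals $\mathrm{diag}(0,1)$ for $u=0$. A segment either lies in the line $u=0$ or meets it at most once. Integration along segments therefore shows that $F$ is strictly monotone.

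The point $x=(1,0)$ solves the NCP, and it is the only solution by strict monotonicity. For $|u|\ge2a_0$ we have $\mathrm{sign}(u)F_1\ge Q(|u|)$, which tends to infinity with $|u|$. By (2), $u$ is bounded on each level set. Applying (2) to the second component then bounds $v$. This proves (i). □

### 4.2 A $P_0$ problem

For $P_0$-functions we place the iterates along a fractal curve, in the spirit of Whitney's function that is not constant on a connected set of critical points [13]. We need three known results.

**Lemma 4.2.** *Let $0<\nu\le1$.*

(a) ([1]) *There are an integer $m$, a constant $C$ and a map $\Gamma:\mathcal R\to\mathcal R^m$ such that, for all $s,s'$,*

$$|s-s'|^{1/(1+\nu)}\le\|\Gamma(s)-\Gamma(s')\|\le C|s-s'|^{1/(1+\nu)}.$$

(b) ([12], Chapter VI) *Let $E$ be a compact subset of a Euclidean space. Suppose that numbers $f(y)$ and vectors $g(y)$ satisfy*

$$|f(y')-f(y)-g(y)^T(y'-y)|\le C\|y'-y\|^{1+\nu},\qquad\|g(y')-g(y)\|\le C\|y'-y\|^\nu$$

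*for all $y,y'\in E$. Then $f$ extends to the whole space with a globally $\nu$-Hölder gradient that equals $g$ on $E$.*

(c) ([12], Chapter VI) *For every nonempty closed set $E$ there is a function $\Delta_E$, bounded above and below by positive multiples of $\mathrm{dist}(\cdot,E)$, which is smooth off $E$ and whose derivatives of order $j$ are $O(\mathrm{dist}(\cdot,E)^{1-j})$.*

**Theorem 4.2.** *Fix the line search parameters and let $\sum\mu_k^p<\infty$. In a dimension that depends only on $\nu$, there are a $P_0$-function $F\in C^{1,\nu}$ and a point $x^0$ such that the NCP is solvable, all level sets of $\psi$ are bounded, and Algorithm NDGNM started at $x^0$ converges to a nonstationary point of $\psi$.*

**Proof.** We choose a small $\delta\in(0,1)$, then a small $a>0$, and finally a large $K$. Constants $c,C>0$ are independent of $K$ and of the iteration indices.

**Part 1. The points.** Put

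$$w_k:=\max_l\mu_l^p(1+\delta)^{-|l-k|},\qquad s_k:=\sum_{l<k}w_l,\qquad r_k:=w_k^{1/(1+\nu)},\qquad\varepsilon_k:=r_k^\nu\ge\sqrt{\mu_k}.$$

Then $\sum w_k<\infty$, and consecutive $w_k$ differ by a factor of at most $1+\delta$. Hence

$$|w_j-w_k|\le\delta|s_j-s_k|,\qquad w_k\le2|s_j-s_k|\quad(j\ne k). \tag{20}$$

Define $y_k:=((-1)^kr_k,\Gamma(s_k))\in\mathcal R^{m+1}$. These points converge, and $0<\|y_{k+1}-y_k\|\le C_\Gamma r_k$ with $C_\Gamma$ depending only on $\Gamma$. Let $E$ be the closure of $\{y_k\}$. We claim that, for small $\delta$ and all $t\ge1/\eta$,

$$\mathrm{dist}(y,E)\ge\tfrac14(1-\eta)tr_k,\qquad\text{where } y:=y_k+t(y_{k+1}-y_k). \tag{21}$$

Indeed, $r_{k+1}\ge\eta r_k$ for small $\delta$. So the first coordinate of $y$ has absolute value at least $r_k+(1-\eta)tr_k$. By (20) and Lemma 4.2 (a), that of $y_j$ has absolute value

$$r_j\le r_k+\sqrt\delta\,\|y_j-y_k\|\le r_k+\|y_j-y\|+C_\Gamma\sqrt\delta\,tr_k.$$

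Thus $2\|y-y_j\|\ge(1-\eta-C_\Gamma\sqrt\delta)tr_k$, and (21) follows. We fix $\delta$ so that also $(1-\tau)(1+\delta)\le1-\tau/2$.

**Part 2. The form of $F$.** Let $N:\mathcal R\to\mathcal R$ be smooth, nondecreasing and onto, with $N=0$ on $[1/2,3/2]$. Write $x=(u,v,z)\in\mathcal R^{m+1}\times\mathcal R\times\mathcal R$ and $y:=(u-\mathbf 1)/a$, where $\mathbf 1=(1,\dots,1)^T$. For functions $G,Z\in C^{1,\nu}$ to be chosen, define

$$F(x):=\big(N(u_1),\dots,N(u_{m+1}),\ v+aG(y),\ v+1-aZ(y)+N(z)\big)^T.$$

Each $F_i$ depends only on $x_1,\dots,x_i$ and is nondecreasing in $x_i$. Looking at the first coordinate in which two points differ shows that $F$ is a $P_0$-function. Applying (2) to one coordinate after another shows that the level sets are bounded. Hence $\psi$ has a minimizer, which solves the NCP by Lemma 2.1 (c).

**Part 3. The iterates.** We take $x^k:=(\mathbf 1+ay_k,\,-1+aZ_k,\,1)$ and prescribe

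$$G(y_k)=2C_1s_k,\qquad\nabla G(y_k)=g_k,\qquad Z(y_k)=Z_k,\qquad\nabla Z(y_k)=0, \tag{22}$$

where $C_1:=14C_\Gamma/\eta$ and $Z_0:=0$. We define $g_k$ and $Z_{k+1}$ inductively, keeping $0\le Z_k\le2C_1s_k$. Below, $o(1)$ refers to $a\to0$ and is uniform in $k$.

For small $a$, the only nonzero component of $H(x^k)$ is the $v$-component $h=\kappa+o(1)$. The $u$-rows of $V_k$ vanish. Its last two rows are $-(\beta g_k^T,\chi,0)$ and $-(0,1,0)$, where $\beta=\kappa/2+o(1)$ and $\chi=\kappa+o(1)$. With $b:=\beta g_k$, equation (4) gives

$$d_u=\frac{hb}{\|b\|^2+\mu_k\big(1+\chi^2/(1+\mu_k)\big)},\qquad0<d_v\le\frac h\chi\le2,\qquad d_z=0,\qquad0<D_k\le h^2.$$

Let $b$ point in the direction of $y_{k+1}-y_k$, with $\varepsilon_k\le\|b\|\le14\varepsilon_k/\eta$. Since $\mu_k\le\varepsilon_k^2$ and $\chi^2\le12$, we have $h/(14\|b\|)\le\|d_u\|\le h/\|b\|$. So $\|d_u\|$ takes every value in $[\eta h/(14\varepsilon_k),\,h/(14\varepsilon_k)]$ as $\|b\|$ varies. We can therefore choose $g_k$ and an integer power $\lambda_k$ of $\eta$ such that

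$$\lambda_kd_u=a(y_{k+1}-y_k),\qquad\lambda_k\le C_1aw_k<1,\qquad\|g_k\|\le14\varepsilon_k/\eta.$$

Put $Z_{k+1}:=Z_k+\lambda_kd_v/a$. Then $0\le Z_{k+1}-Z_k\le2C_1w_k$ and $x^{k+1}=x^k+\lambda_kd_k$. By (10),

$$\psi(x^k)-\psi(x^{k+1})=(\kappa^2+o(1))\,a\,(Z_{k+1}-Z_k+C_1w_k).$$

Hence (8) holds with $L_k:=aw_k$ and a constant $C_0$. We now fix $a$.

**Part 4. Extension and the line search.** By (20) and Lemma 4.2 (a), for $j\ne k$,

$$|s_j-s_k|+|Z_j-Z_k|\le C\|y_j-y_k\|^{1+\nu},\qquad\|g_k\|\le C\|y_j-y_k\|^\nu.$$

Thus the data (22) extend by continuity to $E$ and satisfy the hypotheses of Lemma 4.2 (b). Let $\tilde G$ and $Z$ be the resulting functions, and put

$$G:=\tilde G-K\Delta_E^{1+\nu}.$$

The subtracted term vanishes on $E$ together with its gradient. It belongs to $C^{1,\nu}$ by the Hölder criterion. So $G\in C^{1,\nu}$ and (22) holds for every $K$.

For $y$ as in (21), Taylor's formula for $\tilde G$ at $y_k$ gives

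$$G(y)-G(y_k)\le(C-cK)t^{1+\nu}w_k.$$

At the trial point $x^k+t\lambda_kd_k$, the variable $v$ has increased by at most $2C_1tL_k$. By the convexity of $\phi$, the $v$-component of $H$ at this point is at least $h+(cK-C)t^{1+\nu}L_k$. Hence (9) holds for large $K$.

By Lemma 4.1, the algorithm generates $\{x^k\}$. This sequence converges to a point with $v<0$. The limit is not a solution, so it is not stationary by Lemma 2.1 (c). □

Monotone functions are $P_0$-functions, so Theorems 3.1, 4.1 and 4.2 together give the following result.

**Theorem 4.3.** *Fix the line search parameters, and let $\{\mu_k\}$ be positive and bounded. Then $\{\mu_k\}$ is admissible*

(i) *for the $C^1$ $P_0$-functions, or for the $C^1$ monotone functions, if and only if $\mu_k\not\to0$;*

(ii) *for the $C^{1,\nu}$ $P_0$-functions if and only if $\sum\mu_k^{(1+\nu)/(2\nu)}=\infty$;*

(iii) *for the $C^{1,\nu}$ monotone functions if and only if $\sum\mu_k^{(1+\nu)/(4\nu)}=\infty$;*

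(iv) *for the affine functions with a row sufficient matrix, without any further condition.*

For example, let $\mu_k=(k+1)^{-s}$ with $s>0$, and consider locally Lipschitz Jacobians. This sequence is admissible for $P_0$ problems exactly when $s\le1$, and for monotone problems exactly when $s\le2$.

The functions in Theorems 4.1 and 4.2 depend on $\{\mu_k\}$, $\eta$ and $\tau$, and failure is proved for one starting point. We do not know the exact conditions for smoother nonlinear functions, or for linear problems whose $P_0$-matrix is not row sufficient.
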